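# Quadratics Cannot Be Accelerated in General Norms: Tight Lower Bounds for Non-Euclidean Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon, signSGD and normalized SGD are instances of one trust-region gradient method, which Kovalev (2025) analyzed in an arbitrary norm. Its guarantees contain the unaccelerated terms $LD^2/\varepsilon$ for star-convex problems and $L\Delta_0/\varepsilon^2$ for stationary points. These terms remain when the Hessian is Lipschitz, where the known lower bounds no longer justify them. We show that neither term can be improved, even when the Hessian is constant. We construct a norm, in dimension polynomial in $1/\varepsilon$, in which convex quadratics require that many gradients. The bound holds for randomized algorithms that know the norm, receive exact answers, and make polynomially many queries in parallel. It is tight for every value of the constant $\rho$ relating the norm to the Euclidean one. As a consequence, the worst-case complexity of stochastic star-convex optimization over all such norms is
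$$\Theta\Big(\min\Big\{\frac{LD^2}{\varepsilon},\ \rho\sqrt{\frac{LD^2}{\varepsilon}}\Big\}+\frac{\rho^2\sigma^2D^2}{\varepsilon^2}\Big),$$
whatever the Lipschitz constant of the Hessian.

## 1 Introduction

Optimizers that measure their steps in a non-Euclidean norm, such as Muon (Jordan et al., 2024), are now widely used to train neural networks. Their theory is often developed for an arbitrary norm (Pethick et al., 2025; Kovalev, 2025), and its deterministic rates are those of plain gradient descent. In the Euclidean norm these rates can be accelerated, most easily for quadratic functions. We show that in a general norm even quadratics admit no acceleration.

We work with the composite problem
$$\min_{x\in\mathcal X}\,[F(x)=f(x)+R(x)],\tag{1}$$
where $\mathcal X$ is a finite-dimensional space with Euclidean norm $\|\cdot\|_2$, the function $f$ is differentiable, and $R$ is proper, closed and convex. We write $x^*$ for a solution, $x_0\in\operatorname{dom}R$ for the starting point, and $\Delta_0=F(x_0)-F(x^*)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

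**Stochastic gradients.** The gradient is observed through an estimator $g(x;\xi)$, with a fresh sample $\xi$ at each call, such that
$$\mathbb E\,g(x;\xi)=\nabla f(x),\qquad \mathbb E\|g(x;\xi)-\nabla f(x)\|_2^2\le\sigma^2.\tag{A1}$$

**Non-Euclidean smoothness.** The space carries a second norm $\|\cdot\|$, with dual $\|\cdot\|_*$, and for all $x,x'$,
$$\|\nabla f(x)-\nabla f(x')\|_*\le L\|x-x'\|,\tag{A2}$$
$$\|x\|_2\le\|x\|_*\le\rho\|x\|_2.\tag{A3}$$
By duality, (A3) is equivalent to $\|x\|\le\|x\|_2\le\rho\|x\|$. Kovalev (2025) assumes only the right inequality in (A3). The left one is a normalization, obtained by rescaling the norm.

**Star-convexity and second-order smoothness.** We also consider the conditions
$$f(\beta x^*+(1-\beta)x)\le\beta f(x^*)+(1-\beta)f(x),\qquad \max\{\|x_0\|,\|x^*\|\}\le D,\tag{A4}$$
$$\|(\nabla^2f(x)-\nabla^2f(x'))(x-x')\|_*\le H\|x-x'\|^2,\tag{A5}$$
for all $x,x'$ and $\beta\in[0,1]$. Quadratics satisfy (A5) with $H=0$.

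### 1.1 Main Motivation: Acceleration under Second-Order Smoothness

Under (A1)–(A5), in any norm, the trust-region method with extrapolation reaches expected error $\varepsilon$ in
$$\tilde O\Big(1+\frac{LD^2}{\varepsilon}+\sqrt{\frac{HD^3}{\varepsilon}}+\frac{\rho^3\sigma^3D^3}{\varepsilon^3}+\frac{H^{1/2}D^{7/2}\rho^2\sigma^2}{\varepsilon^{5/2}}\Big)\tag{2}$$
iterations (Kovalev, 2025, Corollary 6). The companion bound for stationary points contains the term $L\Delta_0/\varepsilon^2$ (Corollary 5 there). That paper suggests that the terms involving $L$ and $H$ may matter most in practice.

Without (A5), the term $LD^2/\varepsilon$ is optimal up to a logarithm, by the $\ell_\infty$ lower bound of Guzmán and Nemirovski (2015). Their bound holds for every local oracle, including one that returns the Hessian. Such a bound cannot survive for fixed $H$, because the contracting Newton method has error $O(HD^3/K^2)$ after $K$ steps on convex problems in every norm (Doikov and Nesterov, 2020). Likewise, for stationary points in the Euclidean norm, a Lipschitz Hessian improves $\varepsilon^{-2}$ to $\tilde O(\varepsilon^{-7/4})$ (Carmon et al., 2017).

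This leaves the following question: *does second-order smoothness let a gradient method accelerate in every norm, perhaps with randomization and at a cost logarithmic in the dimension?*

### 1.2 Summary of Contributions and Related Work

**A lower bound for convex quadratics.** Theorem 1 answers the question negatively. There is a norm, in dimension $O(K^8)$, in which $K$ exact gradients of a convex quadratic leave error $\Omega(LD^2/K)$ and squared gradient norm $\Omega(L\Delta_0/K)$.

For fixed $H$, the earlier lower bounds on the error that we know are of order $K^{-2}$ or smaller. They include the bound for Euclidean quadratics (Nemirovsky, 1992) and the $\ell_\infty$ bound of Contreras et al. (2024). Loginov et al. (2026) study quadratics over $\ell_p$ balls with mismatched geometry, where the rates are faster still. Dragomir et al. (2022) and Aguirre and Ostrovskii (2026) rule out acceleration under relative smoothness, which is a different assumption.

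**Randomized and parallel algorithms with exact answers.** Randomized lower bounds in non-Euclidean norms use functions that are locally independent of the undiscovered directions (Diakonikolas and Guzmán, 2020; Contreras et al., 2024). A quadratic cannot hide a direction in this way. Randomized lower bounds for quadratics rely instead on rotation invariance (Braverman et al., 2020; Chewi et al., 2023; Shamir, 2026), which a known non-Euclidean norm breaks. Our main technical step is to build a norm in which the minimizer is short, but which does not help the algorithm to locate it.

**Optimal complexity for star-convex functions.** Section 3 gives a matching upper bound for all $\rho$ and $\sigma$. Together, the two bounds determine up to absolute constants how far (2) can be improved. The algorithm combines known ideas and is included to establish tightness.

**Scope.** The norm in Theorem 1 is obtained by a probabilistic construction. The theorem limits guarantees stated for arbitrary norms, such as (2), and transfers to the $\ell_1$ and nuclear norms in exponential dimension. It makes no claim about the spectral norm in particular.

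## 2 Lower Bound for Quadratic Functions

### 2.1 The Oracle Model

In this section $R\equiv0$ and $x_0=0$. A *$(K,Q)$-algorithm* runs for $K$ rounds. In each round it chooses $Q$ points and receives the exact values of $f$ and $\nabla f$ at them. It then outputs a point $\hat x$.

All choices are arbitrary measurable functions of the previous answers and a random seed. The algorithm knows the norm and the distribution of $f$, and its queries need not be bounded. For quadratics, this model also covers Hessian-vector products, which are differences of gradients.

### 2.2 The Construction

Given $K,Q\ge1$ and $\rho\ge1$, set
$$T=3K+3,\quad q=3QT,\quad r=32qT^5,\quad d=rT,\quad n=r/T,\quad M=\lceil e^{7n}\rceil.\tag{3}$$
Let $\mathcal X=(\mathbb R^d)^T$, with blocks $x^{(1)},\dots,x^{(T)}$.

**The norm.** Consider the complete $M$-ary tree of depth $T$. For a node $v$, let $v|t$ be its ancestor at depth $t$, counting $v$ as its own ancestor. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$.

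**Lemma 1.** *One can assign a vector $w_v\in\mathbb R^d$ to every non-root node so that:*

*(i) $\big|\langle w_v,w_{v'}\rangle/d-\mathbf 1\{v=v'\}\big|\le C/\sqrt T$ for all $v,v'$;*

*(ii) for every non-leaf node, the uniform distribution $\nu$ on the vectors of its children satisfies*
$$|\nu(\{p>0\})-\gamma(\{p>0\})|\le e^{-3n}\quad\text{for every polynomial $p$ of degree at most 2.}\tag{4}$$

Fix such vectors. For a node $v$ of depth $t\ge1$, put
$$a_v=\sqrt{2/d}\,(w_{v|1},\dots,w_{v|t},0,\dots,0)\in\mathcal X.$$
Let $\theta=\min\{1,\rho/\max_v\|a_v\|_2\}$, and define the norm through its dual:
$$\|g\|_*=\max\Big\{\|g\|_2,\ \theta\max_v|\langle g,a_v\rangle|\Big\}.\tag{5}$$
The unit ball of $\|\cdot\|$ is the convex hull of the Euclidean unit ball and the points $\pm\theta a_v$. Assumption (A3) holds, and Lemma 1(i) gives
$$\theta^2\ge c\min\{1,\rho^2/T\}.\tag{6}$$

**The function.** Draw independently a uniformly random leaf $\omega$, Haar orthogonal $r\times r$ matrices $O_2,\dots,O_T$, and standard Gaussian $d\times r$ matrices $G_1,\dots,G_T$. Fix a unit vector $u_1\in\mathbb R^r$, put $u_t=O_tu_{t-1}$, and let
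$$Z_t=G_t(I-u_tu_t^\top)+\frac{G_tu_t+w_{\omega|t}}{\sqrt2}\,u_t^\top.\tag{7}$$
With $y^{(t)}=Z_t^\top x^{(t)}/\sqrt d$, the hard function is
$$f(x)=\frac1{2T}\|y^{(1)}-u_1\|_2^2+\frac12\sum_{t=2}^T\|y^{(t)}-O_ty^{(t-1)}\|_2^2.\tag{8}$$

The construction has three ingredients.

1. *A chain.* As a function of $y$, (8) is a rotated form of the classical tridiagonal quadratic (Nesterov, 2018), with a weak first link as in Carmon et al. (2021). The error stays of order $1/T$ until $u_T$ is found. The minimizer has Euclidean length of order $\sqrt T$, which explains the Euclidean rate $1/T^2$.

2. *A tree.* When $\theta=1$, the point $a_\omega$ has norm at most one and lies within constant distance of a minimizer. Adding all the points $a_v$ to the unit ball changes the smoothness constant only by a constant factor. The reason is that two paths in a tree separate only once, so each $a_v$ stretches essentially one link. This is in the spirit of the James tree space (James, 1974).

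3. *Hiding the path.* The algorithm knows the tree, so identifying $w_\omega$ would reveal the whole path. If the Hessian involved only the path vectors, one gradient at a random point would identify it. In (7), each path vector is hidden in a random matrix that looks Gaussian until $u_t$ is found. This is a version of soft covering (Wyner, 1975; Han and Verdú, 1993), made uniform over adaptive observers who know the codebook.

### 2.3 The Lower Bound

The proofs for this section are in Appendices A.1 and A.2. Write
$$\psi(K,\rho)=\min\{1/K,\ \rho^2/K^2\}.$$

**Theorem 1.** *Let $K,Q\ge1$ be integers and let $\rho\ge1$. The norm (5), on a space of dimension $96Q(3K+3)^8$, satisfies (A3) and has the following property. For all $L,D>0$ there is a distribution over convex quadratics, each satisfying (A2) and having a minimizer with $\|x^*\|\le D$, such that for every $(K,Q)$-algorithm, with probability at least $1/2$,*
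$$f(\hat x)-f(x^*)\ge cLD^2\,\psi(K,\rho)\qquad\text{and}\qquad\|\nabla f(\hat x)\|_*^2\ge cL\Delta_0\,\psi(K,\rho).\tag{9}$$
*The gap $\Delta_0$ is not random and can be given any positive value by the choice of $D$.*

**Corollary 1.** *The bounds (9) hold with $\psi$ replaced by $1/K$ for the $\ell_1$ norm on $\mathbb R^m$ and for the nuclear norm on $\mathbb R^{m\times m}$, for some $m$ with $\log m=O(QK^8)$.*

Take $\rho=\sqrt K$ in Theorem 1. Then $\Omega(L\Delta_0/\varepsilon^2)$ gradients are needed to find an $\varepsilon$-stationary point. Hence the deterministic trust-region method (Kovalev, 2025, Corollary 1) is optimal over arbitrary norms even on convex quadratics, and no assumption on higher derivatives can remove this term.

For convex functions, the second bound in (9) is in fact tight for every $\rho$. By (A3), $f$ is $L$-smooth in the Euclidean norm, so the method of Kim and Fessler (2021) gives $\|\nabla f(\hat x)\|_*^2=O(\rho^2L\Delta_0/K^2)$.

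The polynomial dimension matters. In $\ell_1^m$ the rate $O(LD^2\log m/K^2)$ is achievable (Nesterov, 2005), so Corollary 1 alone would leave room for acceleration in all norms at a logarithmic cost. Theorem 1 excludes every rate of the form $(\dim\mathcal X)^{o(1)}K^{-1-\delta}$ with $\delta>0$. We have not optimized the exponent 8. Polynomial growth is necessary, since $\dim\mathcal X+1$ queries determine a quadratic.

## 3 Optimal Complexity for Star-Convex Functions

### 3.1 The Algorithm

Algorithm 1 is a variant of accelerated stochastic approximation (Lan, 2012). It handles star-convexity by querying a random point of a segment, an idea from continuized acceleration (Even et al., 2021; Wang and Wibisono, 2023).

> **Algorithm 1.** Accelerated Gradient Method with Random Interpolation
>
> **Input:** $x_0=y_0\in\operatorname{dom}R$. **Parameters:** $D$, $\mu>0$, $K$.
>
> For $k=0,\dots,K-1$, with $\beta_k=2/(k+2)$:
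>
> 1. Sample $\tau_k\in[0,1]$ with $\mathbb P(\tau_k\le s)=s^{k/2}$, where $\tau_0=0$. Set $z_k=y_k+\tau_k(x_k-y_k)$.
> 2. Compute $g_k=g(z_k;\xi_k)$ and
> $$y_{k+1}=\arg\min_{\|y\|\le D}\Big\{(k+1)\big[\langle g_k,y\rangle+R(y)\big]+\tfrac\mu2\|y-y_k\|_2^2\Big\}.$$
> 3. Set $x_{k+1}=z_k+\beta_k(y_{k+1}-y_k)$.
>
> **Output:** $x_K$.

For $R\equiv0$, step 2 is a Euclidean projection onto the ball of $\|\cdot\|$. This may cost more than a trust-region step. We count only gradient queries.

### 3.2 Convergence Analysis

The proofs for this section are in Appendices A.3 and A.4.

**Theorem 2.** *Let (A1)–(A4) hold and let $\mu=4L\min\{1,K/\rho^2\}+\sigma K^{3/2}/(\rho D)$. Then*
$$\mathbb E[F(x_K)-F(x^*)]\le24LD^2\,\psi(K,\rho)+\frac{6\rho\sigma D}{\sqrt K}.$$

**Corollary 2.** *Fix $L,D>0$, $\rho\ge1$, $\sigma\ge0$, $H\ge0$ and $0<\varepsilon\le LD^2/16$. Let $K^*$ be the least $K\ge1$ such that, for every norm satisfying (A3), some randomized algorithm using $K$ stochastic gradients has expected error at most $\varepsilon$ on all problems satisfying (A1), (A2), (A4) and (A5). Then*
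$$K^*=\Theta\Big(\min\Big\{\frac{LD^2}{\varepsilon},\ \rho\sqrt{\frac{LD^2}{\varepsilon}}\Big\}+\frac{\rho^2\sigma^2D^2}{\varepsilon^2}\Big),$$
*with absolute constants. The same holds if (A5) is dropped, or if the class is restricted to convex quadratics with $R\equiv0$.*

Corollary 2 settles each term of (2). The term $LD^2/\varepsilon$ is exact whenever $\rho^2\ge LD^2/\varepsilon$. The cubic noise term can be lowered to a quadratic one and no further. The logarithms and both terms containing $H$ can be removed.

Without noise, the worst case leaves only two options. One can use the norm and give up acceleration, or accelerate in the Euclidean norm and pay the full factor $\rho$.

## A Proofs of Theorems

We write $\Pi_V$ for the orthogonal projection onto a subspace $V$. We use two standard facts about adaptive matrix-vector queries. Both follow from rotation invariance by induction on the number of queries.

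**(F1)** Let $O$ be Haar orthogonal and accessed by *forward* queries $y\mapsto Oy$ and *backward* queries $y\mapsto O^\top y$. Let $S$ be the span of the forward inputs and the backward outputs. Given the answers, $O$ is known on $S$ and is a uniformly random isometry from $S^\perp$ onto $(OS)^\perp$.

**(F2)** Let $Z$ be standard Gaussian and accessed by queries $x\mapsto Z^\top x$ and $y\mapsto Zy$, whose inputs span $U$ and $V$ respectively. Given the answers, $Z$ is distributed as a known matrix plus $\Pi_{U^\perp}G\,\Pi_{V^\perp}$, with $G$ standard Gaussian.

### A.1 Proof of Theorem 1

Define the linear maps
$$\mathcal Zx=\big(Z_t^\top x^{(t)}/\sqrt d\big)_{t=1}^T,\qquad \Gamma y=\big(y^{(1)}/\sqrt T,\ y^{(2)}-O_2y^{(1)},\ \dots,\ y^{(T)}-O_Ty^{(T-1)}\big),$$
and the vectors $p_j=(u_1,\dots,u_j,0,\dots,0)$ for $0\le j\le T$. Then
$$f(x)=\tfrac12\|\Gamma(\mathcal Zx-p_T)\|_2^2,\qquad\|\Gamma y\|_2\le2\|y\|_2,\qquad\|\Gamma p_j\|_2^2\le2.\tag{10}$$
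Let $j(v)$ be the depth of the last common ancestor of $v$ and $\omega$. The next two lemmas describe the geometry of $f$ and what an algorithm can learn about it.

**Lemma 2.** *With probability at least $3/4$, both of the following hold.*

*(i) $\|\mathcal Zx\|_2\le C\|x\|_2$ for all $x$, and every $y$ equals $\mathcal Zx$ for some $x$ with $\|x\|_2\le C\|y\|_2$.*

*(ii) $\|\mathcal Za_v-p_{j(v)}\|_2\le C$ for all $v$.*

**Lemma 3.** *For every $(K,Q)$-algorithm, with probability at least $3/4$, the last block of $\mathcal Z\hat x$ lies in a subspace $V\subset\mathbb R^r$ with $\|\Pi_Vu_T\|_2\le1/T$.*

We condition the law of (8) on the event of Lemma 2, which does not depend on the algorithm. The event of Lemma 3 then has probability at least $1/2$. Assume that it occurs.

**Smoothness.** By (10) and Lemma 2, $\|\Gamma\mathcal Zx\|_2\le C$ on the Euclidean unit ball and at all points $\pm\theta a_v$. Taking the convex hull gives $\|\Gamma\mathcal Zx\|_2\le C\|x\|$ for all $x$. The Hessian of $f$ is $(\Gamma\mathcal Z)^\top\Gamma\mathcal Z$, so (A2) holds with an absolute constant $C_1$.

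**The minimizer.** Take $a_{\omega|j}$ and correct the error $\mathcal Za_{\omega|j}-p_j$ using Lemma 2(i). Since $\|\cdot\|\le\|\cdot\|_2$, we obtain
$$p_j=\mathcal Zb_j\quad\text{for some }b_j\text{ with }\|b_j\|\le1/\theta+C\le C_2/\theta.\tag{11}$$
In particular, $x^*=b_T$ is a minimizer, $f(x^*)=0$, and $f(0)=1/(2T)$.

**The error.** Put $h_T=u_T-\Pi_Vu_T$ and $h_{t-1}=O_t^\top h_t$. Then $\|h_t\|_2\le1$ and $\|h_t-u_t\|_2\le1/T$ for all $t$. Let $\bar y$ have blocks $\bar y^{(t)}=\frac{T+t-1}{T}h_t$. Then
$$\Gamma\bar y=(h_1/\sqrt T,\ h_2/T,\ \dots,\ h_T/T),\qquad\|\Gamma\bar y\|_2^2\le2/T.$$
For $y=\mathcal Z\hat x-p_T$ we have
$$\langle\Gamma y,\Gamma\bar y\rangle\overset{(a)}=\frac1T\langle y^{(T)},h_T\rangle\overset{(b)}=-\frac{1-\|\Pi_Vu_T\|_2^2}{T}\le-\frac1{2T},\tag{12}$$
where (a) is a telescoping sum, and (b) holds because the last block of $\mathcal Z\hat x$ lies in $V$ and $h_T\perp V$. By the Cauchy–Schwarz inequality,
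$$f(\hat x)=\tfrac12\|\Gamma y\|_2^2\ge\frac1{16T}.$$

**The gradient.** Comparing blocks shows that
$$\bar y=\frac{2T-1}{T}\,p_T-\frac1T\sum_{j=1}^{T-1}p_j+e,\qquad\|e\|_2\le\frac2{\sqrt T}.$$
By (11) and Lemma 2(i), $\bar y=\mathcal Z\bar x$ for some $\bar x$ with $\|\bar x\|\le C/\theta$. The left side of (12) equals $\langle\nabla f(\hat x),\bar x\rangle$. Hence $\|\nabla f(\hat x)\|_*\ge c\theta/T$.

**Scaling.** Replace $f$ by $(Ls^2/C_1)f(x/s)$, where $s=\theta D/C_2$. This function satisfies (A2), has a minimizer of norm at most $D$, and has $\Delta_0=Ls^2/(2C_1T)$. The two bounds become
$$f(\hat x)-f(x^*)\ge cLD^2\theta^2/T,\qquad\|\nabla f(\hat x)\|_*^2\ge cL\Delta_0\theta^2/T.$$
Now (6) and $T\le6K$ give (9). ∎

#### A.1.1 Proof of Lemma 1

Draw the vectors $w_v$ independently from $\gamma$. The tree has at most $2M^T\le e^{8r}$ nodes.

The quantity $\langle w_v,w_{v'}\rangle-d\,\mathbf 1\{v=v'\}$ is a sum of $d$ independent centered subexponential variables. By Bernstein's inequality, its modulus exceeds $\lambda d$ with probability at most $2\exp(-cd\min\{\lambda,\lambda^2\})$. For $\lambda=C/\sqrt T$ with $C$ large, this is at most $2e^{-17r}$, because $d/T=r$. So (i) fails with probability at most $2e^{-r}$.

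For (ii) we use the Vapnik–Chervonenkis inequality (Devroye et al., 1996, Chapters 12–13). For a class of VC dimension at most $m$, the empirical measure of $M$ samples errs by more than $\delta$ on some set of the class with probability at most $8(M+1)^me^{-M\delta^2/32}$. The positivity sets of an $m$-dimensional space of functions have VC dimension at most $m$, so we can take $m=(d+1)^2$.

Take $\delta=e^{-3n}$, so that $M\delta^2\ge e^n$. Since $r\le d\le n^2$ and $n>10^5$, a union bound over the nodes shows that (ii) fails with probability at most
$$8\exp\big(8r+8n(d+1)^2-e^n/32\big)\le8\exp\big(40n^5-e^n/32\big)<1/2.$$
Hence some choice of vectors satisfies both properties. ∎

#### A.1.2 Proof of Lemma 2

Condition on $\omega$ and $O_2,\dots,O_T$. Write
$$Z_t=G_tJ_t+w_{\omega|t}u_t^\top/\sqrt2,$$
where $J_t$ is symmetric with eigenvalues $1$ and $1/\sqrt2$.

For $m\ge r$, the singular values of an $m\times r$ standard Gaussian matrix lie within $\sqrt r+\lambda$ of $\sqrt m$ with probability at least $1-2e^{-\lambda^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). We apply this twice, with $\lambda=\sqrt d/4$ and $r\le d/6$.

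Applied to $G_t$, together with $\|w_{\omega|t}\|_2^2\le Cd$, it bounds the singular values of $Z_t$ from above by $C\sqrt d$. Applied to the projection of $G_t$ onto $w_{\omega|t}^\perp$, it bounds them from below by $c\sqrt d$, since that projection removes the second term of $Z_t$. Thus (i) fails with probability at most $4Te^{-d/32}$.

For a node $v$ of depth $t$, the vector $G_t^\top w_v/\|w_v\|_2$ is standard Gaussian in $\mathbb R^r$. Its length exceeds $6\sqrt r$ with probability at most $e^{-25r/2}$. So, except with probability $e^{-4r}$, we have $\|G_t^\top w_v\|_2\le Cd/\sqrt T$ for all $t$ and all $v$ of depth $t$. In that case, by Lemma 1(i), the vector
$$\frac{\sqrt2}{d}Z_t^\top w_v=\frac{\sqrt2}{d}J_tG_t^\top w_v+\frac{\langle w_{\omega|t},w_v\rangle}{d}\,u_t$$
is within $C/\sqrt T$ of $\mathbf 1\{v=\omega|t\}\,u_t$. Summing the squared errors over at most $T$ blocks proves (ii). The total failure probability is below $1/4$. ∎

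#### A.1.3 Proof of Lemma 3

The key step is the following lemma, proved in Appendix A.1.4. The procedure in it may depend on both $u$ and $\nu$.

**Lemma 4.** *Fix a unit vector $u\in\mathbb R^r$ and a probability measure $\nu$ satisfying (4). Let*
$$Z=G(I-uu^\top)+\frac{Gu+w}{\sqrt2}\,u^\top,$$
*where $G$ is standard Gaussian and independent of $w$. Suppose that a deterministic adaptive procedure makes at most $q$ queries $x\mapsto Z^\top x$ and at most $q$ queries $y\mapsto Zy$, and that the span $V$ of the latter inputs always satisfies $\|\Pi_Vu\|_2\le1/T$. Then the laws of its transcript for $w\sim\nu$ and for $w\sim\gamma$ are within total variation distance $1/(8T^2)$.*

**A stronger oracle.** Fix the random seed of the algorithm. In one *step*, the algorithm submits $Q$ vectors of $\mathbb R^d$ and $Q$ vectors of $\mathbb R^r$ at each level $t=1,\dots,T$. For each $x\in\mathbb R^d$ submitted at level $t$, it receives $Z_t^\top x$. For each $y\in\mathbb R^r$ submitted at level $t$, it receives $Z_ty$, $O_{t+1}y$ and $O_t^\top y$, whenever these are defined.

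One round is simulated by three steps, with zero vectors as padding. For a query point $x$:

1. The first step computes $y=\mathcal Zx$.
2. The second submits the blocks of $y$. This determines $f(x)$ and $\Gamma^\top\Gamma(y-p_T)$, since the blocks of the latter are fixed linear combinations of $u_1$, $y^{(t)}$, $O_ty^{(t-1)}$ and $O_{t+1}^\top y^{(t+1)}$.
3. The third computes $\nabla f(x)=\mathcal Z^\top\Gamma^\top\Gamma(y-p_T)$.

Two final steps compute and submit the blocks of $\mathcal Z\hat x$. In total there are $3K+2=T-1$ steps.

Let $V_{t,k}\subset\mathbb R^r$ be the span of

- the vectors of $\mathbb R^r$ submitted at level $t$ in steps $1,\dots,k$, and
- the answers of the forms $O_ty$ and $O_{t+1}^\top y$ received in steps $1,\dots,k-1$.

This subspace has dimension at most $q$ and is determined before step $k$ is answered. Put $s_{t,k}=\|\Pi_{V_{t,k}}u_t\|_2^2$, so that $s_{t,0}=0$.

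Let $E_k$ be the event that $k$ is the first step for which
$$s_{t,k}>k/T^3\quad\text{for some }t>k.$$
If none of $E_1,\dots,E_{T-1}$ occurs, the conclusion of the lemma holds with $V=V_{T,T-1}$. It therefore suffices to prove $\mathbb P(E_k)\le1/(4T)$ for each $k$.

**Replacing the tree by Gaussians.** Let $\mathbb P_j$ be the law obtained by replacing $w_{\omega|t}$ in (7) with an independent standard Gaussian vector for every $t>j$. The true law is $\mathbb P_T$. We claim that
$$|\mathbb P_t(E_k)-\mathbb P_{t-1}(E_k)|\le\frac1{8T^2}\quad\text{for all }t>k.\tag{13}$$

Condition on $\omega|(t-1)$, on all the orthogonal matrices, and on all $Z_j$ with $j\ne t$. These variables have the same joint law under $\mathbb P_t$ and $\mathbb P_{t-1}$. Under both laws, the matrices $Z_j$ with $j>t$ do not involve the tree. Hence, conditionally, $Z_t$ has the form in Lemma 4 with $u=u_t$. Its planted vector is uniform over the children of $\omega|(t-1)$ under $\mathbb P_t$, and Gaussian under $\mathbb P_{t-1}$.

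Consider the procedure that simulates the algorithm and stops just before answering step $i$ if $E_i$ has occurred or $i=k$. It can perform this check because $u_1,\dots,u_T$ are fixed by the conditioning. Its transcript determines whether $E_k$ occurs.

If $i$ is the last answered step, then $i<t$ and none of $E_1,\dots,E_i$ has occurred. So all inputs to $y\mapsto Z_ty$ lie in $V_{t,i}$, and $s_{t,i}\le i/T^3\le T^{-2}$. Lemma 4 now gives (13). Summing over $t$, we obtain
$$\mathbb P_T(E_k)\le\mathbb P_k(E_k)+\frac1{8T}.\tag{14}$$

**The Gaussian model.** Under $\mathbb P_k$, the matrices $Z_{k+1},\dots,Z_T$ are standard Gaussian and independent of all the other matrices. Among the orthogonal matrices, $Z_1,\dots,Z_k$ depend only on $O_2,\dots,O_k$. Hence, for $t>k$, the matrix $O_t$ is Haar and independent of the collection of all $Z_j$ and all $O_j$ with $j\ne t$. Condition on that collection. This fixes $u_{t-1}$, and the algorithm, now run without stopping, becomes an adaptive procedure that queries $O_t$.

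Split its queries to $O_t$ into two groups.

- The first group consists of all queries of steps $1,\dots,k-2$ and the forward queries of step $k-1$.
- The second consists of the backward queries of step $k-1$, followed by extra backward queries on a basis of $V_{t,k}$.

There are at most $2q$ queries in total. Let $S'$ and $S''$ be the subspace in (F1) after the first and second group. By construction, $S'\subset V_{t-1,k-1}$ and $V_{t,k}\subset O_tS''$. Since $u_t=O_tu_{t-1}$,
$$s_{t,k}\le\|\Pi_{S''}u_{t-1}\|_2^2\le s_{t-1,k-1}+X_t,\qquad X_t=\|\Pi_{S''}u_{t-1}\|_2^2-\|\Pi_{S'}u_{t-1}\|_2^2\ge0.$$
By (F1), a backward query either leaves $S$ unchanged or adds a uniformly random unit vector of $S^\perp$. It therefore increases $\|\Pi_Su_{t-1}\|_2^2$ by at most $1/(r-2q)\le2/r$ in conditional expectation. So $\mathbb EX_t\le4q/r$.

On $E_k$ we have $s_{t-1,k-1}\le(k-1)/T^3$ for all $t>k$. Therefore $X_t>T^{-3}$ for some $t>k$. Markov's inequality and (3) give
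$$\mathbb P_k(E_k)\le T\cdot T^3\cdot\frac{4q}{r}=\frac1{8T}.$$
Together with (14), this proves the lemma. ∎

#### A.1.4 Proof of Lemma 4

Let $\varphi_{m,\Sigma}$ be the density of $N(m,\Sigma)$, and let $\varphi=\varphi_{0,I}$. If $w\sim\gamma$, then $Z$ is standard Gaussian. For each fixed $w$, the law of $Z$ has density
$$\frac{\varphi_{w/\sqrt2,\,I/2}(Zu)}{\varphi(Zu)}=\frac{\varphi_{Zu/\sqrt2,\,I/2}(w)}{\varphi(w)}$$
with respect to the standard Gaussian law. The corresponding density $\Lambda(w)$ of the transcript is the conditional expectation of this expression given the transcript, taken with $Z$ standard Gaussian.

Let $U$ be the span of the inputs to $Z^\top$, and let $s=\|\Pi_Vu\|_2^2$. By (F2), $Zu$ is conditionally Gaussian with covariance $(1-s)\Pi_{U^\perp}$. Hence, for every $w$,
$$\Lambda(w)=\frac{\varphi_{m,\Sigma}(w)}{\varphi(w)},\qquad\Sigma=\tfrac12I+\tfrac12(1-s)\Pi_{U^\perp},$$
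where $m$ and $\Sigma$ are functions of the transcript. When $w\sim\gamma$, Bayes' rule shows that $N(m,\Sigma)$ is the conditional law of $w$ given the transcript.

**The likelihood ratio is rarely large.** We have
$$2\ln\Lambda(w)=-\ln\det\Sigma+\|w\|_2^2-(w-m)^\top\Sigma^{-1}(w-m).\tag{15}$$
The matrix $\Sigma$ has eigenvalue $1/2$ on $U$ and $1-s/2$ on $U^\perp$. Since $\dim U\le q\le n$ and $sd\le d/T^2=n$, we get $-\ln\det\Sigma\le q+sd\le2n$.

When $w\sim\gamma$, each of the two quadratic forms in (15) has the $\chi^2_d$ distribution. By Chebyshev's inequality, both are within $n$ of $d$ except with probability $4d/n^2$. Therefore
$$\mathbb P_\gamma\big(\Lambda(w)>e^{2n}\big)\le4d/n^2.\tag{16}$$

**Changing the prior.** By (15), every superlevel set of $\Lambda$ is the positivity set of a polynomial of degree at most 2. Let $\bar\Lambda=\min\{\Lambda,e^{2n}\}$. Integrating (4) over the levels in $(0,e^{2n})$ gives, for every transcript,
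$$\Big|\int\bar\Lambda\,d\nu-\int\bar\Lambda\,d\gamma\Big|\le e^{-n}.\tag{17}$$
For any event $E$ determined by the transcript,
$$\begin{aligned}
\mathbb P_\nu(E)=\mathbb E_\gamma\Big[\mathbf 1_E\int\Lambda\,d\nu\Big]
&\overset{(a)}\ge\mathbb E_\gamma\Big[\mathbf 1_E\int\bar\Lambda\,d\gamma\Big]-e^{-n}\\
&\overset{(b)}\ge\mathbb P_\gamma\big(E,\ \Lambda(w)\le e^{2n}\big)-e^{-n}\\
&\overset{(c)}\ge\mathbb P_\gamma(E)-\frac{4d}{n^2}-e^{-n},
\end{aligned}$$
where (a) uses $\Lambda\ge\bar\Lambda$ and (17); (b) uses that $\Lambda\,d\gamma$ is the conditional law of $w$; and (c) uses (16).

By (3), $4d/n^2=1/(24QT^3)$ and $e^{-n}\le1/(96T^5)$, so their sum is below $1/(8T^2)$. Applying the same bound to the complement of $E$ completes the proof. ∎

### A.2 Proof of Corollary 1

Apply Theorem 1 with $\rho=\sqrt K$ and with $D/2$ in place of $D$. Let the columns of $W$ form a $1/2$-net, in $\|\cdot\|$, of the unit sphere of $\|\cdot\|$. A volume argument allows $m\le5^{\dim\mathcal X}$ columns. Then
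$$\|Wz\|\le\|z\|_1,\qquad\|W^\top g\|_\infty\ge\tfrac12\|g\|_*.$$
By duality, the second inequality shows that every $x$ equals $Wz$ for some $z$ with $\|z\|_1\le2\|x\|$.

Thus $z\mapsto f(Wz)$ is $L$-smooth in $\ell_1$, has the same $\Delta_0$, and has a minimizer of norm at most $D$. A query to it is simulated by one query to $f$, so both bounds in (9) carry over.

For the nuclear norm, use $X\mapsto f(W\operatorname{diag}X)$. We have $\|\operatorname{diag}X\|_1\le\|X\|_{\rm nuc}$, with equality for diagonal $X$. The gradient is a diagonal matrix with spectral norm $\|W^\top\nabla f\|_\infty$, so the same argument applies. ∎

### A.3 Proof of Theorem 2

Let $\alpha_k=k+1$, $A_k=k(k+1)/2$ and $\delta_k=y_{k+1}-y_k$. Then $A_{k+1}=A_k+\alpha_k$, $\beta_k=\alpha_k/A_{k+1}$ and $\mathbb E\tau_k=1-\beta_k$.

**The regularizer.** By induction, $x_k$ is a convex combination of $y_0,\dots,y_k$ in which $y_k$ has weight at least $\beta_k$. Indeed, passing from $x_k$ to $z_k$ does not decrease the weight of $y_k$. Step 3 then moves weight $\beta_k\ge\beta_{k+1}$ from $y_k$ to $y_{k+1}$.

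Let $\bar R_k\ge R(x_k)$ be the same combination of the values $R(y_j)$. These values are integrable, since $R$ is bounded below on the ball and $R(y_{k+1})\le R(y_k)+2D\|g_k\|_*$. We have
$$\bar R_{k+1}=\tau_k\bar R_k+(1-\tau_k-\beta_k)R(y_k)+\beta_kR(y_{k+1}).$$
Since $\tau_k$ is independent of $(\bar R_k,y_k)$,
$$A_{k+1}\mathbb E\bar R_{k+1}=A_k\mathbb E\bar R_k+\alpha_k\mathbb ER(y_{k+1}).\tag{18}$$

**The smooth part.** For $k\ge1$, integrate the derivative of $s\mapsto s^{k/2}f(y_k+s(x_k-y_k))$ over $[0,1]$. Since $k/2=A_k/\alpha_k$, this gives
$$A_kf(x_k)=\mathbb E_{\tau_k}\big[A_kf(z_k)+\alpha_k\langle\nabla f(z_k),z_k-y_k\rangle\big].\tag{19}$$
For $k=0$ both sides vanish. Therefore
$$\begin{aligned}
A_{k+1}\mathbb Ef(x_{k+1})
&\overset{(a)}\le\mathbb E\big[A_{k+1}f(z_k)+\alpha_k\langle\nabla f(z_k),\delta_k\rangle+L\|\delta_k\|^2\big]\\
&\overset{(b)}=\mathbb E\big[A_kf(x_k)+\alpha_kf(z_k)+\alpha_k\langle\nabla f(z_k),y_{k+1}-z_k\rangle+L\|\delta_k\|^2\big]\\
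&\overset{(c)}\le\mathbb E\big[A_kf(x_k)+\alpha_kf(x^*)+\alpha_k\langle\nabla f(z_k),y_{k+1}-x^*\rangle+L\|\delta_k\|^2\big],
\end{aligned}\tag{20}$$
where (a) uses (A2) and $A_{k+1}\beta_k^2\le2$; (b) uses (19); and (c) uses $f(z)-f(x^*)\le\langle\nabla f(z),z-x^*\rangle$, which follows from (A4).

**Summation.** The optimality of $y_{k+1}$ and the bound $\|x^*\|\le D$ give
$$\alpha_k\big[\langle g_k,y_{k+1}-x^*\rangle+R(y_{k+1})-R(x^*)\big]\le\tfrac\mu2\big(\|y_k-x^*\|_2^2-\|y_{k+1}-x^*\|_2^2-\|\delta_k\|_2^2\big).\tag{21}$$
By (A1) and Young's inequality,
$$\alpha_k\mathbb E\langle\nabla f(z_k)-g_k,y_{k+1}-x^*\rangle=\alpha_k\mathbb E\langle\nabla f(z_k)-g_k,\delta_k\rangle\le\frac{\alpha_k^2\sigma^2}{\mu}+\frac\mu4\mathbb E\|\delta_k\|_2^2.\tag{22}$$
Add (18) and (20), apply (21) and (22), and sum over $k$. Since $\|y_0-x^*\|_2\le2\rho D$, we obtain
$$A_K\mathbb E[F(x_K)-F(x^*)]\le2\mu\rho^2D^2+\frac{K^3\sigma^2}{\mu}+\sum_{k=0}^{K-1}\mathbb E\Big[L\|\delta_k\|^2-\frac\mu4\|\delta_k\|_2^2\Big].$$
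If $\rho^2\le K$, then $\mu\ge4L$, and the last sum is nonpositive by (A3). Otherwise, it is at most $4KLD^2$. In both cases the right side is at most
$$12LD^2\min\{K,\rho^2\}+3K^{3/2}\rho\sigma D.$$
Dividing by $A_K\ge K^2/2$ completes the proof. ∎

### A.4 Proof of Corollary 2

The upper bound is Theorem 2, which does not use (A5). An exact gradient satisfies (A1), and a convex quadratic is star-convex and satisfies (A5). So Theorem 1 with $Q=1$ gives
$$K^*\ge c\min\Big\{\frac{LD^2}{\varepsilon},\ \rho\sqrt{\frac{LD^2}{\varepsilon}}\Big\}.$$

For the noise term we use the standard two-point argument, with $\sigma>0$. Take $\mathcal X=\mathbb R$, $\|x\|=|x|/\rho$, additive $N(0,\sigma^2)$ noise, and
$$f_\pm(x)=\frac\lambda2(x\mp\rho D)^2,\qquad\lambda=\min\Big\{\frac{L}{\rho^2},\ \frac{\sigma}{2\rho D\sqrt K}\Big\}.$$
Both functions satisfy all the assumptions. The Kullback–Leibler divergence between the two transcripts is $2K\lambda^2\rho^2D^2/\sigma^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

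Hence, for one of the two functions, the output fails to have the sign of the minimizer with probability at least $1/4$. Its expected error is then at least
$$\frac{\lambda\rho^2D^2}{8}=\min\Big\{\frac{LD^2}{8},\ \frac{\rho\sigma D}{16\sqrt K}\Big\}.$$
Since $\varepsilon\le LD^2/16$, this forces $K^*\ge\rho^2\sigma^2D^2/(256\varepsilon^2)$. The larger of the two lower bounds is at least half of their sum. Both use only convex quadratics with $R\equiv0$. ∎
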